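# Probabilistic Explanations with Biased Features: Fixed-Parameter Algorithms and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic explanation fixes some features so that a model returns a given class with a prescribed probability. Smallest explanations of this kind can be found in fixed-parameter time for decision trees with few leaves of one class, and for decision sets and lists with few rules, provided that every feature is a fair coin.

We ask how much of this depends on the coins being fair. For independent biased features, the answer is governed by two numbers: the *skew*, which measures how close a marginal comes to 0 or 1, and the *precision*, which is the number of bits in a marginal. For trees and sets, and for global explanations of lists, we give exact fixed-parameter algorithms when both numbers are subpolynomial in the number of features. If either may grow polynomially, the problems become W[1]-hard, even on trees. Local explanations of lists behave differently. For every fixed rational bias other than 1/2 they encode bounded Diophantine equations, and a fixed-parameter algorithm would factor an integer $T$ deterministically in time $O(T^\varepsilon)$ for every $\varepsilon>0$.

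## 1 Introduction

A formal explanation justifies a classification by listing feature values that force it. Such lists can be long, so one often requires the classification only with probability at least $\gamma$ (Wäldchen et al. 2021; Izza et al. 2023). Finding a smallest probabilistic explanation is NP-hard already for decision trees (Arenas et al. 2022).

Simple models admit better algorithms. Ordyniak et al. (2024) showed that non-probabilistic explanation problems are fixed-parameter tractable for decision trees (DTs) with few leaves of one class, and for decision sets (DSs) and decision lists (DLs) with few terms. Ordyniak, Rychlicki, and Szeider (2026), cited below as ORS, extended this to probabilistic explanations under the uniform distribution. They divide the features into boundedly many *types* and exploit that features of one type are interchangeable.

Features in data are rarely balanced, and once their marginals differ, they are no longer interchangeable. This suggests the following question.

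*Is a model with few rules still easy to explain when its features are biased?*

Independent biased features have been considered for subset-minimal explanations of linear models (Subercaseaux, Arenas, and Meel 2025) and in the framework of Bassan, Huang, and Katz (2026). To our knowledge, their effect on the parameterizations above has not been studied.

Three models and three kinds of explanation give nine problems. For eight of them we determine where fixed-parameter tractability ends. It survives even if every feature has its own marginal, as long as the marginals are neither extreme nor very finely specified. However, W[1]-hardness occurs already when all $n$ marginals are within $1/n$ of $1/2$.

The ninth problem asks for local explanations of lists. Here a number-theoretic obstacle appears as soon as the fair coin is replaced by, say, a coin of bias $1/3$.

We take feature types, inclusion–exclusion, and the idea of exchanging features between two types from ORS. Our treatment of sums of powers follows an idea of Semenov (1980), and one counting step resembles the packing argument of Callahan and Kosaraju (1995). The Diophantine reduction has relatives in logic. Hieronymi (2010) showed that the powers of two multiplicatively independent numbers define the integers over the real field, and Karimov et al. (2025) applied Baker's theorem to Presburger arithmetic with two sets of powers. Our reduction needs an existential encoding with polynomially bounded exponents, which we construct directly.

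## 2 Preliminaries

**Examples and Models.** Let $F$ be a set of $n$ binary features. A *literal* has the form $(f=d)$ with $f\in F$ and $d\in\{0,1\}$. *Terms* and *partial examples* are non-contradictory sets of literals, and an *example* assigns every feature. A feature is *fixed* by a partial example if it is assigned, and *free* otherwise. A term *applies* to an example that contains it.

**Decision Trees.** A DT tests a feature at every inner node and carries a class in $\{0,1\}$ at every leaf.

**Decision Sets.** A DS consists of a set of terms and a default class. It returns the other class exactly when some term applies.

**Decision Lists.** A DL is a sequence of rules $(t,c)$, the last of which has the empty term. The first rule whose term applies *fires* and determines the class.

A DT with $k$ leaves of some class is equivalent to a DS with at most $k$ terms, namely the paths to these leaves. A DS with $k$ terms is equivalent to a DL with $k+1$ rules.

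**Distributions.** A *product distribution* $\mu$ sets each feature $f$ to 1 independently, with a rational probability $p_f\in(0,1)$. We write $\mu(\ell)$ for the probability of a literal $\ell$. For a vector $a$ and an index set $S$, we put $a(S)=\sum_{i\in S}a_i$.

## 3 Probabilistic Explanations

For a model $M$, a class $c$, and a partial example $e'$, let
$$P(e')=\Pr_{x\sim\mu}[M(x)=c\mid x\supseteq e'].$$
We call $e'$ a *global abductive explanation* for $c$ if $P(e')\ge\gamma$. A *global contrastive explanation* for $c$ is a global abductive explanation for $1-c$. A *local abductive explanation* for an example $e$ is a global abductive explanation for $M(e)$ that is contained in $e$. We identify a subset of $e$ with its set of features.

Under the uniform distribution these are the definitions of ORS. Their variants with outliers count examples and do not involve $\mu$, so we omit them.

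**Example.** Consider the DS with default class 0 and terms $x_1\wedge x_2\wedge y_1\wedge y_2$ and $x_1\wedge x_2\wedge z$. Let $x_1,y_1,z$ have marginal $1/4$, and let $x_2,y_2$ have marginal $3/4$. Let $e$ set $z$ to 0 and all other features to 1. For $\gamma=1/2$, the unique smallest local explanation is $\{x_1,y_1\}$, with probability $39/64$. It takes one feature from each of two pairs that the model treats symmetrically.

**Problems.** For $\mathcal M\in\{\mathrm{DT},\mathrm{DS},\mathrm{DL}\}$ we consider the following problem.

> $\mathcal M$-LAXP$_\mu$
>
> INSTANCE: A model $M\in\mathcal M$, a product distribution $\mu$, an example $e$, and a rational $\gamma\in[0,1]$.
>
> TASK: Compute a local abductive explanation for $e$ with as few features as possible.

In the global problems $\mathcal M$-GAXP$_\mu$ and $\mathcal M$-GCXP$_\mu$, a class is given in place of $e$.

## 4 Parameters and Overview of Results

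Our parameter $k$ is that of ORS. For a DT it is the smaller of the numbers of positive and negative leaves, and for a DS or DL it is the number of terms. Let $\|I\|$ be the input length, and let $\varphi$ denote a computable function. A problem is *fixed-parameter tractable* (FPT) if it can be solved in time $\varphi(k)\|I\|^{O(1)}$, and it is in XP if it can be solved in time $\|I\|^{\varphi(k)}$. No W[1]-hard problem is FPT unless FPT = W[1] (Downey and Fellows 2013).

We measure a distribution by two numbers.

- The *skew* $\sigma\ge2$ is the least integer such that every $p_f$ lies in $[1/\sigma,1-1/\sigma]$.
- The *precision* $b$ is the least integer such that every $p_f$ has denominator at most $2^b$.

Thus $\sigma\le2^b$, and distinct literal probabilities differ by at least $4^{-b}$. We prove the following.

1. All nine problems are in XP. All except DL-LAXP$_\mu$ can be solved in time $\varphi(k)(\sigma b)^{O(3^k)}\|I\|^{O(1)}$ (Theorems 5.4 and 5.7).
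2. For every $\varepsilon>0$, all nine problems are W[1]-hard when $\sigma\le n^\varepsilon$ and $b\le\varepsilon\log_2n$. They are also W[1]-hard when $\sigma\le3$ and $b\le n^\varepsilon$ (Theorem 6.2).
3. For every fixed rational $p\ne1/2$, solving bounded Diophantine systems reduces to DL-LAXP$_\mu$ with all marginals equal to $p$ (Theorem 6.5).

The time in (1) is FPT if $\sigma b\le n^{1/h(n)}$ for some computable, nondecreasing, unbounded $h$. Indeed, either $h(n)\ge3^k$, or $n$ is bounded in terms of $k$. This covers, for instance, arbitrary frequencies in $[0.01,0.99]$ measured on a data set of quasi-polynomial size. By (2), neither $\sigma$ nor $b$ can be allowed polynomial growth unless FPT = W[1].

Result (3) is a barrier of a different kind. We do not prove W[1]-hardness for a fixed coin.

## 5 Algorithmic Results

Two features have the same *type* if every term contains both with the same value or contains neither. We regard a type as a set of features, ordered by nondecreasing $p_f$. There are at most $3^k$ types. In local problems we rename values so that $e$ sets every feature to 1, which preserves $\sigma$ and $b$.

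Our first tool is a weighted form of the featuristic functions of ORS.

**Observation 5.1.** *For a DL with $k$ rules, $P(e')$ is a signed sum of at most $2^k$ quantities $\Pr[u\mid e']$. Each $u$ is a non-contradictory union of terms, and the unions and signs do not depend on $e'$. Here $\Pr[u\mid e']$ is 0 if $e'$ contradicts $u$, and $\prod_{\ell\in u\setminus e'}\mu(\ell)$ otherwise.*

This follows by expanding the indicator $\sum_{i:c_i=c}[t_i]\prod_{j<i}(1-[t_j])$ of class $c$.

An explanation is *optimal* if it is smallest and, subject to this, maximizes $P$. A partial example is *sorted* if its restriction to each type has one of two forms:

- it gives one common value to a possibly empty prefix or suffix, or
- it assigns just the first two features, with values 0 and 1.

**Lemma 5.2.** *An optimal explanation that uses both values on a type fixes only two features of that type. If an explanation exists, then some optimal explanation is sorted.*

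*Proof.* Let $e'$ be optimal and let $B$ be a type. If $e'$ uses both values on $B$, it contradicts every term that mentions $B$. The two prescribed literals then have the same effect.

Suppose that $e'$ uses only the value $d$ on $B$. Vary which features of $B$ are fixed, keeping their number. By Observation 5.1, $P$ is an affine function of $\prod\mu(f=d)$, taken over the free $f\in B$. The extremes of this product are attained by fixing a prefix and by fixing a suffix. We apply the appropriate replacement to each type in turn. For local explanations $d=1$, so we stay inside $e$. □

There are at most $(4n+2)^{3^k}$ sorted partial examples. Hence all nine problems are in XP.

**Local Explanations.** Suppose that a set $A$ of features meets every type in a prefix. A type $B$ is *split* if $\emptyset\ne A\cap B\ne B$. Its *cut* is then the interval $I_B=[p_f,p_{f'}]$, where $f$ is its last fixed feature and $f'$ its first free feature.

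The example in Section 3 shows that several types may have to be split. The next lemma says that their cuts are close together relative to their lengths. Under the uniform distribution all cuts have length zero, so the lemma allows only one split type.

**Lemma 5.3.** *Let $M$ be a DS such that $M(e)$ is not the default class. Some optimal local explanation meets every type in a prefix and has the following property. For any two distinct split types $B$ and $C$, the number $\delta=|I_B|+|I_C|$ is positive, and*
$$\operatorname{dist}(I_B,I_C)\le2\sigma^2\delta.$$

*Proof.* Choose an optimal $A$ whose vector $(|A\cap B|)_B$ is lexicographically largest. Call a term *alive* if $A$ does not contradict it. A type that meets $A$ occurs only positively in alive terms. The affine function in the proof of Lemma 5.2 is therefore nondecreasing, and we may assume that $A$ consists of prefixes.

Let $f,f'$ define the cut $I_B=[x,x']$, and let $g,g'$ define $I_C=[y,y']$. Start from $A^+=A\cup\{f',g'\}$ and release some of its features in $B$ and in $C$. Let $\xi$ and $\zeta$ be the products of the released marginals in the two types.

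Condition on the features outside $A^+$. Whether an alive term applies is now a monotone function of two independent events: that all released features of $B$ equal 1, and that all released features of $C$ equal 1. This function does not depend on which features were released. There are six monotone Boolean functions of two variables, so an alive term applies with probability
$$\Pi(\xi,\zeta)=c_0+c_1\xi+c_2\zeta+c_3\xi\zeta+c_4(\xi+\zeta-\xi\zeta),$$
where all $c_i\ge0$. Other terms can only increase $P$. Hence
$$P(A)=\Pi(x',y'),\quad P(A+f'-g)\ge\Pi(1,yy'),\quad P(A+g'-f)\ge\Pi(xx',1).$$

Put $U=c_1x'$, $V=c_2y'$, and $W=c_3x'y'$. Multiply the gains of the two exchanges by $x'$ and $y'$, respectively, and drop the nonnegative contribution of $c_4$. This gives the lower bounds
$$\begin{aligned}S_1&=U(1-x')-Vx'(1-y)+W(y-x'),\\ S_2&=V(1-y')-Uy'(1-x)+W(x-y').\end{aligned}$$
Optimality implies $S_1,S_2\le0$. One of the exchanges increases the vector of counts lexicographically, so one inequality is strict.

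The coefficient of $U$ in $S_1+S_2$ is $(1-x')(1-y')-y'(x'-x)\ge\sigma^{-2}-\delta$, and the same bound holds for $V$. Therefore
$$(U+V)(\sigma^{-2}-\delta)<W\delta.$$
In particular, $\delta>0$. If $\delta\ge\sigma^{-2}/2$, the distance bound is trivial. Otherwise $U+V<2\sigma^2\delta W$, and so $W>0$. From $S_1,S_2\le0$ we get $y-x'\le V/W$ and $x-y'\le U/W$. The claim follows, since the distance equals $\max(0,y-x',x-y')$. □

Once the shortest cut is known, there are few possibilities for the others.

**Theorem 5.4.** *DT-LAXP$_\mu$ and DS-LAXP$_\mu$ can be solved in time $\varphi(k)(\sigma b)^{O(3^k)}\|I\|^{O(1)}$.*

*Proof.* It suffices to treat a DS. We list candidates that include an optimal explanation, and evaluate them by Observation 5.1.

Suppose first that $M(e)$ is the default class. From any explanation, keep one contradicting feature for each term that it contradicts. Its other features occur only positively in the remaining terms, so releasing them does not decrease $P$. Thus optimal explanations have size at most $k$, and Lemma 5.2 leaves at most $(2k+1)^{3^k}$ candidates.

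Otherwise, take the explanation from Lemma 5.3. If it splits some type, guess a split type $B$ with the shortest cut, together with its prefix. There are at most $n$ choices. Let $r$ be the left endpoint of $I_B$.

For every other split type $C$, the lemma gives $|I_C|>0$, and hence $|I_C|\ge4^{-b}$. It also shows that every point of $I_C$ is within distance $(4\sigma^2+2)|I_C|\le5\sigma^2|I_C|$ of $r$. The possible cuts of $C$ have disjoint interiors. Hence, for each $j\in\{0,\dots,2b\}$, at most $20\sigma^2$ cuts with length in $(2^{-j-1},2^{-j}]$ satisfy this condition.

Including the empty and the full prefix, every type other than $B$ has $O(\sigma^2b)$ options. This gives $(n+1)(\sigma b)^{O(3^k)}$ candidates. □

**Global Explanations.** The coefficients $c_i$ above can be negative for lists. We use a different argument, which relies on the freedom to fix any literal. Put $\Delta=k+\sigma(2b+k)$, and call a type *deep* if the explanation fixes more than $\Delta$ of its features. By Lemma 5.2, an optimal explanation uses one value $d_B$ on a deep type $B$. We call $(f=d_B)$ a *deep literal* for every $f\in B$, whether fixed or not.

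**Lemma 5.5.** *Let $e'$ be an optimal global abductive explanation for a DL with $k$ rules. There is a literal probability $q$ such that $e'$ contains all deep literals of probability below $q$ and none of probability above $q$.*

*Proof.* We may assume that some type is deep, and hence that $\gamma>0$. Put $\theta=2^{-2b-k}$, so that $(1-1/\sigma)^{\Delta-k}\le\theta$.

Consider a rule $(t,c)$ that fires on some example $x\supseteq e'$ and does not mention some deep type. Start with $e'\cap t$ and add $\Delta-k$ further literals of $t$, or all of them if fewer remain. Then add, for every earlier rule, a literal of $x$ that contradicts it. The result $e''$ is contained in $x$ and is smaller than $e'$. Given $e''$, the rule fires whenever $t$ applies. Hence
$$\min\{1,\Pr[t\mid e']/\theta\}\le P(e'')<\gamma\le P(e'),$$
which gives $\Pr[t\mid e']<\theta P(e')$.

Let $E$ be the event that a rule of class $c$ containing all deep literals fires. Every other rule of class $c$ that can fire given $e'$ is of the kind just considered. Thus
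$$\Pr[E\mid e']\ge(1-k\theta)P(e')\ge(1-4^{-b}/2)P(e').$$

Suppose that deep literals $\ell\in e'$ and $\ell'\notin e'$ satisfy $\mu(\ell')<\mu(\ell)$. The feature of $\ell'$ is free, so we can exchange $\ell$ for $\ell'$. Since $E$ implies both literals, the exchange multiplies its conditional probability by $\mu(\ell)/\mu(\ell')\ge1+4^{-b}$. That probability then exceeds $P(e')$, contradicting optimality. We can therefore take $q$ to be the largest probability of a deep literal in $e'$. □

Only literals of one probability $q$ remain undecided. We handle them using the fact that integer linear programming is FPT in the number of variables (Lenstra 1983).

**Lemma 5.6.** *Let $0<q\le1-1/\sigma$ and $c_1,\dots,c_J$ be rationals, let $S_1,\dots,S_J\subseteq[d]$, and let $Q\subseteq[0,n]^d$ be a polytope given by rational inequalities. The function $G(x)=\sum_jc_jq^{-x(S_j)}$ can be maximized over $Q\cap\mathbb Z^d$ in time $\varphi(d+J)\sigma^{O(J)}$ times a polynomial in $n$ and the input length.*

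*Proof.* Discard zero summands and put $K=2J\sigma$. Call a point *separated* if the absolute values of any two summands differ there by a factor of at least $K$.

At a point that is not separated, some difference $x(S_i)-x(S_j)$ takes one of $O(\sigma\log K)$ known integer values $h$, with $|h|\le dn$. Branch on $i$, $j$, and $h$, and add this equation to $Q$. Then merge the two summands into $(c_iq^{-h}+c_j)q^{-x(S_j)}$ and recurse. The recursion has depth at most $J$.

For separated points, guess the decreasing order of the absolute values, and renumber the summands accordingly. Separation in this order is a system of linear inequalities. Let $x$ and $x'$ satisfy it, and let $j$ be the first index with $x(S_j)\ne x'(S_j)$. Let $m$ be the larger absolute value of their $j$-th summands. These two summands differ by at least $(1-q)m\ge m/\sigma$. The later summands at both points have total absolute value at most $2(J-1)m/K<m/\sigma$.

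It therefore suffices to maximize $(\operatorname{sgn}(c_j)\,x(S_j))_j$ lexicographically, which takes $J$ integer programs. We return the best point found in any branch. □

**Theorem 5.7.** *For $\mathcal M\in\{\mathrm{DT},\mathrm{DS},\mathrm{DL}\}$, both $\mathcal M$-GAXP$_\mu$ and $\mathcal M$-GCXP$_\mu$ can be solved in time $\varphi(k)(\sigma b)^{O(3^k)}\|I\|^{O(1)}$.*

*Proof.* It suffices to treat DL-GAXP$_\mu$. Consider a sorted optimal explanation. Guess its size $s$ and the number $q$ from Lemma 5.5. For each type, guess either a sorted assignment to at most $\Delta$ features, or that the type is deep with value $d_B$. There are $O(n^2)(4\Delta+4)^{3^k}$ guesses.

Fix all deep literals of probability below $q$. For a deep type $B$, let $x_B$ be the number of fixed literals of probability $q$. Linear constraints ensure that this many are available, that some feature of $B$ is fixed, and that the total size is $s$.

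The contradicted unions in Observation 5.1 are now independent of $x$. Hence $P$ has the form in Lemma 5.6, with $J\le2^k$ and $d\le3^k$. We maximize it for every guess and return a smallest partial example that reaches $\gamma$, if there is one. □

**Remark 5.8.** We have not used the exchange lemma of ORS (their Lemma 5.6), which needs a condition on signs. In their notation, take two disjoint positive terms of size two over four features, let $e\equiv1$, and let $H_T=-A(t_1,\cdot)-A(t_2,\cdot)$. Fixing one feature of each term gives $-4$, whereas both pairs that split at most one type give $-5$.

Their tractability theorem for uniformly distributed lists remains true. The global case is covered by Theorem 5.7. For the local case, guess the size and the types that the explanation meets, and apply our Lemma 5.6 with $q=1/2$.

## 6 Hardness Results

**Skew and Precision.** We reduce from MULTICOLORED CLIQUE, which is W[1]-hard (Fellows et al. 2009). It asks whether a graph on $[N]$ with color classes $V_1,\dots,V_k$ has a clique with one vertex of each color. We may assume that $2\le k\le N$ and that any two classes are joined by an edge. Put
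$$m=k+3\tbinom k2+1,\qquad L=mN^3,\qquad n_0=2mL.$$
Let $\Omega$ be the set of vectors in $\{0,\dots,L\}^{2m}$ with sum $2L$. We use one construction with two bases, $\rho=1+1/n_0$ and $\rho=2$. Put $\eta=(\rho-1)^2/2$ and $\Lambda=n_0\rho^{n_0}$.

The next lemma encodes the graph in a function of $2m$ counts. Its exponential summands will become leaves, and its convex summands will be stored in the marginals.

**Lemma 6.1.** *In polynomial time one can compute $J=O(k^2)$ sets $S_j\subseteq[2m]$, integers $r_j$, and convex sequences $\psi_i:\{0,\dots,L\}\to\mathbb Q$, with $\rho^{|r_j|},|\psi_i|\le\Lambda^{O(1)}$, such that the following holds. The maximum over $\Omega$ of*
$$\Phi(a)=\sum_{j=1}^J\rho^{r_j+a(S_j)}-\sum_{i=1}^{2m}\psi_i(a_i)$$
*is 0 if there is a multicolored clique, and at most $-\eta$ otherwise.*

*Proof.* The coordinates are $m$ *main* variables and a twin $x'$ of each main variable $x$. For every color $i$ there is a main variable $w_i$ with domain $V_i$. For $i<j$, list the edges between $V_i$ and $V_j$ as $(u_h,v_h)$, $h=1,2,\dots$. Introduce main variables $x_{ij},y_{ij},z_{ij}$, whose domains are the increasing sequences $(Nh)_h$, $(Nh+u_h)_h$, and $(Nh+v_h)_h$. All these values are at most $N^3$. The last main variable is an unrestricted slack variable.

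We define four penalties. The first is $D_1=\frac12\sum_x(\rho^x-\rho^{x'})^2$, summed over the main variables. The second, $D_2$, counts the main variables outside their domains.

The third penalty synchronizes pairs of variables by a discrete form of Young's inequality. Let $x$ and $y$ have increasing domains $(\xi_h)$ and $(\zeta_h)$, and put $X_h=\rho^{\xi_h}$ and $Y_h=\rho^{\zeta_h}$. Define
$$U(\xi_h)=\sum_{l<h}(X_{l+1}-X_l)\frac{Y_l+Y_{l+1}}2,\qquad V(\zeta_h)=X_hY_h-U(\xi_h),$$
and let $U$ and $V$ vanish outside the domains. At $(x,y)=(\xi_h,\zeta_g)$ we have
$$U(x)+V(y)-\rho^{x+y}=\sum_{l=\min(g,h)}^{\max(g,h)-1}(X_{l+1}-X_l)\left|\frac{Y_l+Y_{l+1}}2-Y_g\right|.$$
This is 0 if $g=h$ and at least $\eta$ otherwise. Let $D_3$ be the sum of the left-hand sides for all pairs $(x_{ij},y_{ij})$ and $(x_{ij},z_{ij})$.

The fourth penalty checks incidence. For $i<j$, let $S$ consist of $w_i'$, $y_{ij}'$, and all main variables except $x_{ij}$. Define $u(Nh)=u_h$, and let $u$ vanish elsewhere. Consider
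$$\tfrac12\rho^{2w_i}+\tfrac12\rho^{2u(x_{ij})}-\rho^{a(S)-L}.$$
If $D_1=0$, the main variables sum to $L$, and so $a(S)-L=w_i+y_{ij}-x_{ij}$. If also $D_2=D_3=0$ and $x_{ij}=Nh$, the expression equals $\frac12(\rho^{w_i}-\rho^{u_h})^2$. Let $D_4$ be the sum of these expressions and of their analogues for $w_j$, $z_{ij}$, and $v_h$.

On $\Omega$, each penalty is either 0 or at least $\eta$, provided that the earlier penalties vanish. All four vanish at some point of $\Omega$ exactly when there is a multicolored clique.

Each penalty has at most $3m$ summands, each of absolute value at most $\rho^{2L}$. Put $C=3m\rho^{2L}$, let $K$ be the least power of $\rho$ with $K\ge12C/\eta$, and set
$$\Phi=-(K^3D_1+K^2D_2+KD_3+D_4).$$
The first nonzero penalty dominates the later ones, which gives the claimed maximum.

Every summand of $\Phi$ involving several variables has the form $\rho^{r+a(S)}$, and there are $m+4\binom k2$ of them. The other summands define the $\psi_i$. Each $\psi_i(a_i)$ is $K^3\rho^{2a_i}/2$ plus a function bounded in absolute value by $3K^2C$. Its second differences are therefore at least $K^3\eta-12K^2C\ge0$. □

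**Theorem 6.2.** *Let $\varepsilon>0$. Each of the nine problems is W[1]-hard parameterized by $k$ under either of the following restrictions:*

*(a) $b\le\varepsilon\log_2n$, and hence $\sigma\le n^\varepsilon$;*

*(b) $b\le n^\varepsilon$ and $|p_f-1/2|\le1/n$ for every $f$.*

*Proof.* We turn the function of Lemma 6.1 into a DT with $J+1$ positive leaves, and ask for an explanation of size at most $s=2L$.

*Features.* For each $i\in[2m]$, create a *block* of $L$ features, and give its $h$-th feature $f$ the weight $d_f=\psi_i(h)-\psi_i(h-1)$. Add a root feature $z$ and $\nu=\lceil\log_2J\rceil$ fair *routing* features. Put $\psi_0=\sum_i\psi_i(0)$. Choose an integer $\Gamma\le\Lambda^{O(1)}$ that is at least each of
$$100,\quad\Lambda,\quad4/\eta,\quad2^\nu,\quad|\psi_0|,\quad\sum_f|d_f|,\quad\sum_j\rho^{r_j+n_0}.$$
Set
$$p_z=\frac1{\rho(1-1/\Gamma)},\qquad\tau=\frac{1-p_z}{p_z}\,2^{-\nu}\rho^{n_0-s-R},$$
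where $R$ is the least integer for which $\tau\le\Gamma^{-10}$. A block feature has marginal $p_f=1/(\rho(1-\tau d_f))$. We also use *padding* features of marginal $1/\rho$. Every literal has probability at least $1/\Gamma$.

*The tree.* The term $t_0$ sets $z$ and all block features to 1. For $j\in[J]$, the term $t_j$ sets $z$ to 0 and gives the routing features a pattern unique to $j$. It also sets to 1 the blocks indexed by $S_j$ and $R-r_j-L|S_j|$ private padding features. This number is polynomially bounded, and it is nonnegative because $\rho^R\ge\Gamma^8$.

These terms are the positive paths of a DT of polynomial size that tests $z$ first and, if $z=0$, the routing features next. The example $e\equiv1$ is classified as 1. Put
$$Z=\rho^s\Pr[t_0],\qquad\gamma=Z(1+\tau\psi_0-\tau\eta/2).$$

*Correctness.* For a set $A$ of block features, let $w(A)=\prod_{f\in A}(1-\tau d_f)$. Then
$$|w(A)-1+\tau d(A)|\le\tau^2\Gamma^2\quad\text{and}\quad|w(A)-1|\le2\tau\Gamma.$$

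Let $e'$ be any partial example of size at most $s$. Suppose first that it sets $s$ block features to 1. Let $A$ be their set and $a\in\Omega$ its vector of block counts. Then
$$\Pr[t_0\mid e']=Zw(A),\qquad\Pr[t_j\mid e']=Z\tau\rho^{r_j+a(S_j)}w(A_j),$$
where $A_j$ consists of the block features that are in $A$ or do not occur in $t_j$. Up to an error of $3\tau^2\Gamma^2\le\tau\eta/8$, the ratio $P(e')/Z$ therefore equals
$$1-\tau d(A)+\tau\sum_j\rho^{r_j+a(S_j)}.$$
By convexity of the $\psi_i$, this expression is at most $1+\tau\psi_0+\tau\Phi(a)$. Equality holds if $A$ consists of the first $a_i$ features of each block $i$.

Suppose instead that $e'$ sets at most $s-1$ block features to 1. Then $\Pr[t_0\mid e']\le Z(1-1/\Gamma)(1+2\tau\Gamma)$, even if $z$ is fixed. Fixing root and routing features raises the probability of any other $t_j$ by a factor of at most $\Gamma^2$, and the remaining fixed features raise it by a factor of at most $2\rho^s$. Together these terms contribute at most $4Z\tau\Gamma^3$. Hence $P(e')\le Z(1-1/(2\Gamma))$.

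Consequently, if there is a clique, some $e'\subseteq e$ of size $s$ has $P(e')\ge\gamma+Z\tau\eta/4$. If there is none, every partial example of size at most $s$ has $P(e')\le\gamma-Z\tau\eta/4$. This treats local explanations for $e$, global abductive explanations for class 1, and global contrastive explanations for class 0 at once. The conversions of Section 2 extend it to DSs and DLs.

*Precision.* Each $P(e')$ is a sum of products of $\Gamma^{O(1)}$ literal probabilities. Rounding the marginals to multiples of $2^{-b}$ changes each factor by a relative amount of at most $\Gamma2^{-b}$. Since $\tau\eta\ge\Gamma^{-O(1)}$, some $b=O(\log\Gamma)$ preserves both comparisons with $\gamma$.

For $\rho=1+1/n_0$, this gives $b=O(\log n_0)$. For $\rho=2$, it gives $b=O(n_0)$ and $|p_f-1/2|=O(2^{-n_0})$. Finally, add unused fair features until $n$ is a sufficiently large constant power of $n_0$. Then (a) and (b), respectively, hold for all but finitely many input graphs. □

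**Lists with One Biased Coin.** Fix a rational $p\in(0,1)$ with $p\ne1/2$, and put $\alpha=1/p$ and $\beta=1/(1-p)$. From now on, constants may depend on $p$. We reduce from the following problem.

> BOUNDED DIOPHANTINE SYSTEM
>
> INSTANCE: An integer $N$ in unary, and $k$ equations $xy+z=w$ whose entries are variables or constants from $\{0,\dots,N\}$. Each variable $x$ has a bound $N_x\le N$.
>
> TASK: Find an integer solution with $0\le x\le N_x$ for all variables, or report that none exists.

The ratio $\ln\alpha/\ln\beta$ is irrational. Indeed, if $p^i=(1-p)^j$ for positive integers $i,j$, then comparing denominators gives $i=j$, and so $p=1/2$. By the Gelfond–Schneider theorem the ratio is transcendental.

We also use a special case of Baker's theorem (Baker 1975, Theorem 3.1). If $\xi$ and $\zeta$ are algebraic of degree at most 2 and height at most $W\ge2$, then $\xi\ln\alpha+\zeta\ln\beta$ is either zero or at least $W^{-O(1)}$ in absolute value. Factoring into linear forms, we obtain
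$$|Q(\ln\alpha,\ln\beta)|\ge W^{-O(1)}\tag{$*$}$$
for every nonzero binary quadratic form $Q$ with integer coefficients bounded by $W$.

Informally, $(*)$ lets us verify exact products of integers using Taylor polynomials of constant degree.

**Lemma 6.3.** *From a bounded Diophantine system one can compute in polynomial time a rational $\tau>0$ and a polynomial $\Phi$ of constant degree in $O(k)$ unknowns $X_x$ with the following properties.*

- *$\Phi$ is a sum of $O(k)$ monomials with coefficients $\pm\alpha^g\beta^h$, where $g,h$ are polynomially bounded integers.*
- *Each $X_x$ ranges over the numbers $\alpha^{i_x}\beta^{-j_x}$, where the integers $i_x$ and $j_x$ run from 0 to given polynomial bounds.*
- *If the system is solvable, then $\Phi\le\tau/2$ at some point. A solution can be read off from every point with $\Phi\le\tau$.*

*Proof.* For every original variable $x$, add a variable $x^*$ with bound $N_x^2$ and the equation $x\cdot x+0=x^*$. Enlarge $N$ so that it exceeds all bounds, the numbers of variables and equations, and a sufficiently large constant.

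By Dirichlet's approximation theorem, there are coprime positive integers $m_0,m_1=O(N^2)$ such that $\omega=\alpha^{m_0}\beta^{-m_1}$ satisfies $|\omega-1|\le N^{-2}$. We find them by exhaustive search. Note that $|\omega^\xi-1|\le2/N$ for all integers $0\le\xi\le N$.

For a variable $x$, allow $0\le i_x\le m_0N_x$ and $0\le j_x\le m_1N_x$. For a constant $x$, set $(i_x,j_x)=x(m_0,m_1)$, so that $X_x=\omega^x$. Define the linear form $\lambda_x(u,v)=i_xu-j_xv$. Its value at $(\ln\alpha,\ln\beta)$ is $\ln X_x$. With an equation $xy+z=w$ associate the quadratic form
$$Q=\lambda_x\lambda_y+\lambda_1\lambda_z-\lambda_1\lambda_w.$$

We claim that all these forms vanish identically exactly when $(i_x,j_x)=\xi_x(m_0,m_1)$ for a solution $\xi$. For every original variable, $\lambda_x^2=\lambda_1\lambda_{x^*}$ forces $\lambda_x(m_1,m_0)=0$. By coprimality, $\lambda_x=\xi_x\lambda_1$ for an integer $\xi_x\in[0,N_x]$, and then $\lambda_{x^*}=\xi_x^2\lambda_1$. Each $Q$ becomes $(\xi_x\xi_y+\xi_z-\xi_w)\lambda_1^2$, which proves the claim.

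The coefficients of $Q$ are $O(N^6)$. By $(*)$, there is a constant integer $C\ge1$ such that $|Q(\ln\alpha,\ln\beta)|\ge N^{-C}$ whenever $Q\ne0$.

Put $H=C+2$ and $T_H(X)=\sum_{h=1}^H(-1)^{h+1}(X-1)^h/h$. For $|X-1|\le1/2$, we have $|T_H(X)-\ln X|\le|X-1|^H$, and both functions have absolute value below 1. Obtain $\widetilde Q$ from $Q$ by replacing every $\lambda_x$ by $T_H(X_x)$. If all $X_x$ are within $1/2$ of 1, then
$$|\widetilde Q-Q(\ln\alpha,\ln\beta)|\le6\max_x|X_x-1|^H.$$
Put $\delta=N^{1-H}$ and $\tau=(H!)^4\delta^2$, and define
$$\Phi=(H!)^4\Big(\sum_Q\widetilde Q^2+\sum_{\text{variables }x}(X_x-1)^{2H}\Big).$$
Expanding, and repeating monomials to remove their bounded integer coefficients, gives the required form.

At a solution, the bracket is at most $37N(2/N)^{2H}\le\delta^2/2$. Conversely, let $\Phi\le\tau$. Then $|\widetilde Q|\le\delta$ for every $Q$, and $|X_x-1|^H\le\delta\le2^{-H}$ for every variable. The latter bound also holds for constants, since $(2/N)^H\le\delta$. Hence $|Q(\ln\alpha,\ln\beta)|\le7\delta<N^{-C}$, and every $Q$ vanishes identically. □

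A model provides only multilinear expressions, and the size of an explanation provides only one linear constraint. The next lemma adapts $\Phi$ to these restrictions. A *counter* $B$ has a base $\rho_B\in\{\alpha,\beta\}$ and an integer value $m_B$ in a range $[l_B,u_B]$ containing 0. Put $Y_B=\rho_B^{m_B}$. A choice of values is *feasible* if $\sum_Bm_B\le0$.

**Lemma 6.4.** *In polynomial time one can compute $O(k)$ counters with polynomially bounded ranges and a multilinear polynomial $\Psi$ in the $Y_B$. It has $O(k)$ monomials, with coefficients as in Lemma 6.3 and at least one of each sign. If the system is solvable, then $\Psi\le\tau/2$ for some feasible choice. Every feasible choice with $\Psi\le\tau$ yields a solution.*

*Proof.* Let $d\ge1$ bound the degree of $\Phi$. For every exponent $i_x$, create $d$ *plus* counters with the range of $i_x$ and $d$ *minus* counters with the negated range, all of base $\alpha$. Do the same for $j_x$ with base $\beta$.

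Let $U$ and $V$ be the products of all $Y_B$ of base $\alpha$ and of base $\beta$, respectively. Put
$$D_1=(1-p)U+pV-UV.$$
If $U=V=1$, then $D_1=0$. For every other feasible choice, the values of one base have a negative sum. Then either $U\le p$ and $D_1\ge(1-p)U$, or $V\le1-p$ and $D_1\ge pV$.

For each plus counter $B$ and minus counter $B'$ of the same exponent, consider
$$Y_BY_{B'}+\prod_{B''}Y_{B''}-2,$$
where $B''$ runs over all other counters of the same base. Let $D_2$ be the sum of these expressions. If $D_1=0$, each has the form $Y+1/Y-2$ with $Y=Y_BY_{B'}$. So $D_2$ is then zero if $m_B+m_{B'}=0$ for all such pairs, and at least a positive constant otherwise.

Obtain $D_3$ from $\Phi$ by replacing each power $X_x^h$ by the product of the $Y_B$ over the first $h$ plus counters of $i_x$ and the first $h$ minus counters of $j_x$. The feasible choices with $D_1=D_2=0$ correspond exactly to the points in Lemma 6.3, and $D_3=\Phi$ on them.

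All $|D_i|$ are at most $2^{N^{O(1)}}$, and the positive values of $D_1$ on feasible choices are at least $2^{-N^{O(1)}}$. Hence we can choose a power $K$ of $\alpha$, with polynomial exponent, such that $\Psi=K^2D_1+KD_2+D_3$ exceeds $\tau$ on every feasible choice with $(D_1,D_2)\ne(0,0)$. □

**Theorem 6.5.** *For every fixed rational $p\in(0,1)\setminus\{1/2\}$, BOUNDED DIOPHANTINE SYSTEM with $k$ equations reduces in polynomial time to DL-LAXP$_\mu$ with $O(k)$ rules and all marginals equal to $p$.*

*Proof.* Write $-\Psi=\sum_{j=1}^J\pm\Psi_j$ with positive monomials $\Psi_j$. Call $j$ *positive* or *negative* according to its sign, and let $J^-\ge1$ be the number of negative indices.

Give each counter $B$ a set of $u_B-l_B$ features. Its literals are $(f=1)$ if its base is $\alpha$, and $(f=0)$ otherwise. The example $e$ satisfies all these literals. A set $A$ of features determines the values $m_B=l_B+|A\cap B|$, and they are feasible if $|A|\le s:=-\sum_Bl_B$. Given $A$, all literals of $B$ hold with probability $\rho_B^{-u_B}Y_B$.

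Let $t_j$ contain the literals of the counters occurring in $\Psi_j$, together with private padding literals of probabilities $p$ and $1-p$. Take $\kappa=(\alpha\beta)^{-R}$ for a sufficiently large polynomial $R$, so that in particular $\kappa\tau<1$. We can then choose the numbers of padding literals so that $\Pr[t_j\mid A]=\kappa\Psi_j$ whenever $A$ contains no padding feature. Let $e$ violate every padding literal of a positive index and satisfy every padding literal of a negative index.

Add $J$ *selector* features and $J$ *guard* features, all set to 0 by $e$. Let the term $o_j$ set all guards and the $j$-th selector to 1, and the other selectors to 0. The list has the following rules, in order.

1. If all selectors are 1, return 1.
2. For each positive $j$: if $o_j\cup t_j$ applies, return 1.
3. For each negative $j$: if $o_j\cup t_j$ applies, return 0; otherwise, if $o_j$ applies, return 1.
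4. Return 0.

Let $P'(A)$ be the conditional probability of class 1 for this list. If $A$ contains a selector, class 1 requires all guards to be 1. If $A$ contains a guard, class 1 requires all selectors to be 1. In both cases $P'(A)\le p^J$.

Otherwise, the events $o_j$ are disjoint from each other and from the first rule, and each has probability $\pi=p^{J+1}(1-p)^{J-1}$. Fixing padding features can only decrease $P'$. With $P_0=p^J+\pi J^-$ we obtain
$$P'(A)\le P_0-\pi\kappa\Psi,$$
with equality if $A$ contains only counter features.

Set $\gamma=P_0-\pi\kappa\tau/2$. To ensure that $e$ is classified as 1, prepend a rule of class 1 whose term consists of fresh literals satisfied by $e$. With polynomially many literals, this rule applies with probability below $\pi\kappa\tau/2$ whenever $|A|\le s$. For such $A$, the final list satisfies
$$P'(A)\le P(A)<P'(A)+\pi\kappa\tau/2.$$

If the system is solvable, Lemma 6.4 gives an explanation of size at most $s$. Conversely, any such explanation has $P'(A)>P_0-\pi\kappa\tau>p^J$. It therefore contains no selector or guard, and its counter values satisfy $\Psi<\tau$. They yield a solution. □

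**Corollary 6.6.** *Suppose that DL-LAXP$_\mu$ is FPT when all marginals equal some fixed rational $p\ne1/2$. Let $g(u,x_1,\dots,x_r)$ be any fixed integer polynomial, and let $\varepsilon>0$. Given integers $0\le u\le T$, one can find a zero of $g(u,\cdot)$ in $\{0,\dots,T\}^r$, or decide that there is none, in deterministic time $O(T^\varepsilon)$. In particular, $T$ can be factored within this time.*

*Proof.* Fix a constant $d$ and put $W=\lceil(T+1)^{1/d}\rceil$. Write $g=0$ as an equality between two polynomials with nonnegative coefficients, and add equations $x_i+x_i'=T$. Represent all unknowns and intermediate results by $O(d)$ digits in base $W$. Long addition and multiplication turn this into $O(d^2)$ equations $xy+z=w$ over numbers of size $O(W^2)$.

By Theorem 6.5, this system can be solved in time $\varphi(d)T^{O(1/d)}$, where the constant in the exponent does not depend on $d$. We choose $d$ large enough. For factoring, apply the result at most $O(\log T)$ times to $g=(x_1+2)(x_2+2)-u$. □

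For comparison, the best established exponent for deterministic factoring is $1/5$ (Harvey 2021); later improvements concern lower-order factors (Stănică 2026).

A uniformly distributed feature with three values, tested for equality or inequality with one of them, behaves like a coin of bias $1/3$. Corollary 6.6 therefore also applies to any extension of the ORS theorem for lists from binary to ternary features.

## 7 Conclusion

Few rules do not by themselves make probabilistic explanations tractable. For trees and sets, and for global explanations of lists, tractability extends to all product distributions of subpolynomial skew and precision, and both restrictions are necessary unless FPT = W[1]. For local explanations of lists, tractability for even one unfair rational coin would give unexpectedly fast algorithms in number theory.

Two questions remain. Is DL-LAXP$_\mu$ with a fixed unfair coin equivalent to BOUNDED DIOPHANTINE SYSTEM under parameterized reductions? And can the exponent $O(3^k)$ of $\sigma b$ be replaced by a polynomial in $k$?

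## References

Arenas, M.; Barceló, P.; Romero, M.; and Subercaseaux, B. 2022. On Computing Probabilistic Explanations for Decision Trees. In *NeurIPS 2022*, 28695–28707.

Baker, A. 1975. *Transcendental Number Theory*. Cambridge University Press.

Bassan, S.; Huang, X.; and Katz, G. 2026. Unifying Formal Explanations: A Complexity-Theoretic Perspective. arXiv:2602.18160.

Callahan, P. B.; and Kosaraju, S. R. 1995. A Decomposition of Multidimensional Point Sets with Applications to k-Nearest-Neighbors and n-Body Potential Fields. *J. ACM*, 42(1): 67–90.

Downey, R. G.; and Fellows, M. R. 2013. *Fundamentals of Parameterized Complexity*. Springer.

Fellows, M. R.; Hermelin, D.; Rosamond, F.; and Vialette, S. 2009. On the Parameterized Complexity of Multiple-Interval Graph Problems. *Theor. Comput. Sci.*, 410(1): 53–61.

Harvey, D. 2021. An Exponent One-Fifth Algorithm for Deterministic Integer Factorisation. *Math. Comp.*, 90: 2937–2950.

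Hieronymi, P. 2010. Defining the Set of Integers in Expansions of the Real Field by a Closed Discrete Set. *Proc. Amer. Math. Soc.*, 138(6): 2163–2168.

Izza, Y.; Huang, X.; Ignatiev, A.; Narodytska, N.; Cooper, M. C.; and Marques-Silva, J. 2023. On Computing Probabilistic Abductive Explanations. *Int. J. Approx. Reason.*, 159: 108939.

Karimov, T.; Luca, F.; Nieuwveld, J.; Ouaknine, J.; and Worrell, J. 2025. The Decidability of Presburger Arithmetic Expanded with Powers. In *SODA 2025*.

Lenstra, H. W., Jr. 1983. Integer Programming with a Fixed Number of Variables. *Math. Oper. Res.*, 8(4): 538–548.

Ordyniak, S.; Paesani, G.; Rychlicki, M.; and Szeider, S. 2024. Explaining Decisions in ML Models: A Parameterized Complexity Analysis. In *KR 2024*, 563–573.

Ordyniak, S.; Rychlicki, M.; and Szeider, S. 2026. Computing Probabilistic Explanations for ML Models: Fixed-Parameter Algorithms. In *AAAI 2026*, 24622–24629.

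Semenov, A. L. 1980. On Certain Extensions of the Arithmetic of Addition of Natural Numbers. *Math. USSR Izv.*, 15(2): 401–418.

Stănică, P. 2026. Improved Deterministic Integer Factorization by Quadratic-Image Sieving. arXiv:2611.06580.

Subercaseaux, B.; Arenas, M.; and Meel, K. S. 2025. Probabilistic Explanations for Linear Models. arXiv:2501.00154.

Wäldchen, S.; Macdonald, J.; Hauch, S.; and Kutyniok, G. 2021. The Computational Complexity of Understanding Binary Classifier Decisions. *J. Artif. Intell. Res.*, 70: 351–387.
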